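# Skills do not decouple: scaling laws of ReLU networks in the multitask sparse parity problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Skill-based theories of neural scaling assume that a skill is acquired after a fixed number of examples of that skill. When skill frequencies decay as $k^{-(\alpha+1)}$, they predict a loss of order $D^{-\alpha/(\alpha+1)}$ from $D$ samples. We determine the loss, up to logarithmic factors, of fully connected ReLU networks that minimize the weight-decay objective on multitask sparse parity, and find that this prediction fails. Wide two-layer networks have data exponent $\alpha/(\alpha+2)$, both at minimum-norm interpolation and under optimally tuned weight decay. The number of examples that a skill needs grows linearly with its rank. When skills use disjoint bits, the same holds at every fixed depth. When they share bits, a third layer eventually changes the exponent to $\alpha/(\alpha+1)$. We also prove a joint law in width, data and weight decay for two layers. Narrow networks attain the predicted parameter and data exponents, and wide networks are polynomially worse than narrow ones at every regularization strength.

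## 1 Introduction

Large language models acquire some abilities only beyond a certain scale, a phenomenon called *emergence* [4]. To forecast such an ability, we need to know how much data it requires and whether that amount depends on the rest of the training set.

The average loss of these models falls smoothly, as a power of the data and model size [5, 6]. An influential explanation is that the loss is a sum over skills with power-law frequencies, each acquired after a fixed number of examples [2, 3]. Frequencies proportional to $k^{-(\alpha+1)}$ then give the data exponent $\alpha/(\alpha+1)$.

The standard test bed for this explanation is multitask sparse parity [2]. Nam et al. [1] derived its scaling laws for a multilinear model with the skills built in, and calibrated that model against a two-layer network. In their model each skill needs $D_c$ examples, whatever the other skills are. They also noticed a discrepancy for rarely seen skills, and speculated that a real network absorbs those examples as noise. This leaves open whether skills in a real network decouple well enough to preserve the exponents.

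In this paper, we answer that question for ReLU networks at the optimum of the training objective. Our contributions are the following.

1. *The price of skills.* We determine the weight norm needed to express $K$ skills at every fixed depth, and compare it with the norm needed to memorize their examples (Section 3).
2. *Data scaling law.* We prove matching upper and lower bounds on the loss of wide networks for all weight-decay strengths. The two-layer exponent is $\alpha/(\alpha+2)$, and we determine when depth improves it (Theorem 1).
3. *Joint scaling law.* For two layers we prove the parameter exponent $\alpha$, and show that the loss rises polynomially beyond an optimal width (Theorem 2).
4. *Predicting emergence.* In a wide two-layer network with $n$ skill bits, skills of rank about $K$ emerge after about $nK$ examples each (Section 5).

## 2 Setup

**Multitask sparse parity problem.** Fix $\alpha>0$ and $m\ge2$. There are $n_s$ skills, with distinct supports $S_k\subseteq[n]$ of size $m$. An example consists of a skill index $k$, drawn with probability $p_k\propto k^{-(\alpha+1)}$, and an independent uniform string $x\in\{\pm1\}^n$. Its label is $\chi_k(x)=\prod_{i\in S_k}x_i$. The training set has $D\ge n$ independent examples, and we write $\rho=D/n$.

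We assume that the supports are *balanced*: for every $K$, each bit lies in at most $(1+K/n)\log^2n$ of $S_1,\dots,S_K$. Disjoint supports, as in [1], are balanced. Random supports, as in [2], are balanced with high probability by a Chernoff bound.

**Networks.** The input is $z=(\tau e_k,x)$, where $e_k$ is the one-hot vector of control bits. The usual benchmark has $\tau=1$. We allow $1\le\tau\le\sqrt n$ in order to see how the scale of the control bits matters. With $\sigma(t)=\max(t,0)$, a network of fixed depth $L\ge2$ is
$$f_\theta(k,x)=W_L\,\sigma(\cdots\sigma(W_1z+b_1)\cdots)+b_L .$$
Its hidden layers have width $N$. We write $\|\theta\|^2$ for the sum of squares of all weights and biases, and call $\|\theta\|^L$ the *cost*. When $L=2$, we always assume that $\tau=1$ or that the supports are disjoint.

**MSE loss.** The skill loss and the total loss are
$$\mathcal L_k=\tfrac12\mathbf E_x\big(f(k,x)-\chi_k(x)\big)^2,\qquad \mathcal L=\sum_kp_k\mathcal L_k .$$
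The training loss is $\hat{\mathcal L}$. A skill is *learned* if $\mathcal L_k\le1/100$. We write $\bar{\mathcal L}\le\mathcal L$ for the loss after clipping the output to $[-1,1]$.

**Trained networks.** For $0<\lambda\le1$, a network is *trained* if
$$J(\theta)=\hat{\mathcal L}(\theta)+\lambda\|\theta\|^2$$
is at most twice its minimum over the architecture. For $\lambda=0$, it is trained if it interpolates the data and $\|\theta\|^2$ is at most twice the minimum over interpolants. Our results hold for every trained network.

**Asymptotic notation.** We let $n\to\infty$. Constants depend only on $\alpha,m,L$. The relation $A\lesssim B$ means $A\le B\log^Cn$ for a constant $C$, and $A\approx B$ means $A\lesssim B\lesssim A$. Such bounds determine exponents when $\rho$ grows as a power of $n$. Appendix A is a glossary.

## 3 The price of skills and of memorization

A network can fit the examples of a skill by expressing the skill or by memorizing them. The price of expressing $K$ skills is
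$$\Gamma(K)=\begin{cases}K,&L=2,\\[2pt] \sqrt{\min(K,n)}\,\max\big(1,\sqrt K/\tau\big),&L\ge3.\end{cases}\tag{1}$$
Note that $\Gamma(1)=1$, that $\Gamma(K)\le K$, and that $\Gamma(K)/\sqrt K$ is nondecreasing.

Appendix B defines a *good* training set. If $D$ is polynomial in $n$, the training set is good with probability $1-o(1)$.

**Proposition 1 (Price of skills).** *Let $1\le K\le n_s$.*

*(a) For a good training set, some network $f_K$ of cost $\lesssim\Gamma(K)$ fits all examples with $k\le K$ and vanishes on the others. Its width is at most $(m+1)K$ if $L=2$, and $O(\min(K,n))$ if $L\ge3$.*

*(b) A network of any width that learns $q\ge2$ of the first $K$ skills has cost $\gtrsim(q/K)\Gamma(K)$. For $L=2$ and disjoint supports, this holds even if only the clipped output learns them.*

*Proof.* See Appendix C. ∎

Let $x^1,\dots,x^D$ be the training strings. Call a neuron $\sigma(w\cdot x+b)$ *tame* if $\|w\|$, $|b|$ and all $|w\cdot x^i|$ are at most $1$. The *mass* of a linear combination is the sum of the absolute values of its coefficients.

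**Proposition 2 (Price of memorization).** *Take a good training set, sets $I\subseteq I'\subseteq[D]$, and values $y\in[-1,1]^I$. Put $M=\max(|I|,n)$ and $M'=\max(|I'|,n)$. There is a combination $h$ of $\lesssim M'/n$ tame neurons, with mass $\lesssim\sqrt{M/n}$, such that $h(x^i)=y_i$ on $I$ and $h(x^i)=0$ on $I'\setminus I$.*

*Proof.* See Appendix D. ∎

About $DK^{-\alpha}$ examples come from skills beyond rank $K$. Expressing $K$ skills and memorizing the rest therefore costs about
$$\boxed{\ \Gamma(K)+\sqrt{\rho K^{-\alpha}}\ }\tag{2}$$
The square root couples the skills. The more examples a network already memorizes, the less it pays to memorize those of one more skill.

## 4 Scaling laws

Define $K_D$, which balances the two terms of (2), and $K_\lambda$ by
$$\Gamma(K_D)^2K_D^{\alpha}=\rho,\qquad \lambda\,\Gamma(K_\lambda)^{2/L}K_\lambda^{\alpha}=1 .$$
Set $K_\lambda=\infty$ when $\lambda=0$, and let $K_*=\min(K_D,K_\lambda)$.

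**Theorem 1 (Data scaling law).** *There is a constant $C$ with the following property. Suppose that $K_D\le n_s/\log^Cn$ and $N\ge\rho\log^Cn$. With probability $1-o(1)$, simultaneously for all $\lambda\in[0,1]$, every trained network satisfies*
$$\mathcal L\approx K_*^{-\alpha}.$$
*In particular, for $L=2$,*
$$\mathcal L\approx(n/D)^{\alpha/(\alpha+2)}+\lambda^{\alpha/(\alpha+1)} .$$

*Proof.* See Appendix E.1. ∎

The condition on $K_D$ says that the supply of skills is not exhausted. Since the theorem holds for all $\lambda$ at once, choosing $\lambda$ by the test loss does not improve the exponent.

To treat finite width, let $N_0=\rho^{1/(\alpha+1)}$.

**Theorem 2 (Joint scaling law).** *There is a constant $C$ with the following property. Let $L=2$, let the supports be disjoint, and let $N_0\le n_s/\log^Cn$. Assume one of the following:*

*(i) $\tau=\sqrt n$, and $N\ge1$ is arbitrary;*

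*(ii) $\tau\in[1,\sqrt n]$ is arbitrary, and either $N\le N_0$ or $N\ge\rho\log^Cn$.*

*With probability $1-o(1)$, simultaneously for all $\lambda\in(0,1]$, every trained network satisfies*
$$\bar{\mathcal L}\approx N^{-\alpha}+\lambda^{\alpha/(\alpha+1)}+\min\Big\{\frac{Nn}{D},\ \Big(\frac nD\Big)^{\alpha/(\alpha+2)}\Big\}.\tag{3}$$

*Proof.* See Appendix E.2. ∎

**Table 1: Summary of the scaling laws at the best weight decay.** The last two rows assume disjoint supports and a clipped output.

| Depth | Width | Condition | Loss | Statement |
|---|---|---|---|---|
| $2$ | wide | $\tau=1$, or disjoint supports | $(n/D)^{\alpha/(\alpha+2)}$ | Thm. 1 |
| $\ge3$ | wide | $\tau=1$, $D\le n^{\alpha+3}$ | $(n/D)^{\alpha/(\alpha+2)}$ | Thm. 1 |
| $\ge3$ | wide | $\tau=1$, $D\ge n^{\alpha+3}$ | $(n^2/D)^{\alpha/(\alpha+1)}$ | Thm. 1 |
| $\ge3$ | wide | $\tau=\sqrt n$ | $(n/D)^{\alpha/(\alpha+1)}$ | Thm. 1 |
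| $2$ | $N\le N_0$ | any $\tau$ | $N^{-\alpha}$ | Thm. 2 |
| $2$ | $N=\lfloor N_0\rfloor$ | any $\tau$ | $(n/D)^{\alpha/(\alpha+1)}$ | Thm. 2 |

Disjoint supports force $n_s<n$, so the third row does not arise for them. With $\tau=1$, wide networks of every fixed depth then have exponent $\alpha/(\alpha+2)$.

With more skills than bits, the learning curve of a deep network has a break at $D=n^{\alpha+3}$. Beyond the break, two and three layers have different exponents on the same data.

## 5 Predicting emergence

### 5.1 Data point emergence

**Corollary 1.** *Under the conditions of Theorem 1, the following holds for every integer $K\le n_s$. Among the first $K$ skills, the fraction learned is $\lesssim\Gamma(K_*)/\Gamma(K)$, and the fraction not learned is $\lesssim(K/K_*)^\alpha$.*

*Proof.* See Appendix E.1. ∎

Take $\lambda=0$. Within a polylogarithmic window around $D=n\Gamma(K)^2K^\alpha$, the first $K$ skills pass from mostly unlearned to mostly learned. At that point, the expected number of examples of skill $K$ is
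$$D_c(K)\approx n\,\Gamma(K)^2/K .\tag{4}$$
For two layers this is $nK$. For deeper networks it is $n\min(K,n)$ when $\tau=1$, and $n$ when $\tau=\sqrt n$. A two-layer threshold calibrated on the most frequent skills therefore underestimates the data needed at rank $K$ by a factor of about $K$.

### 5.2 Parameter emergence

The width needed per skill is independent of rank, up to a logarithm. Proposition 1(a) uses $m+1$ neurons per skill, which for $m=3$ is the value fitted in [1]. Sharing neurons between skills saves little.

**Proposition 3.** *For disjoint supports, the clipped output of a two-layer network of width $N$, with arbitrary real weights, learns $O(N\log n)$ skills.*

*Proof.* See Appendix C.5. ∎

### 5.3 Limitations

**Training dynamics.** Our theorems describe near-minimizers of the objective. We do not prove that a given optimizer reaches them, and we make no claim about training time.

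**Small systems.** The results are asymptotic and ignore logarithmic factors. They do not contradict the five-skill experiments of [1] or its theorems on the multilinear model.

**Intermediate widths.** For $\tau=\sqrt n$, formula (3) covers all widths. For $\tau=1$, we leave the exact rate between $N_0$ and $\rho$ open.

## 6 Discussion and conclusion

Skill frequencies alone do not determine the data exponent of a neural network. On the problem designed to illustrate skill-based scaling, the exponent also depends on width, depth and the encoding of the task.

The suggestion in [1] that rare skills are absorbed as noise is borne out, and the effect is large enough to change the exponent. Weight decay cannot remove it, because memorizing those skills takes less norm than learning them. Limiting the width does remove it, because the number of neurons needed for memorization grows linearly with the number of examples. Consequently, no formula that decreases in width, including the additive form of [6], describes these networks.

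Finding a penalty that gives wide two-layer networks the rate of narrow ones is a natural next step. So is deciding whether early-stopped gradient descent obeys (4).

## 7 Related works

The exponent $\alpha/(\alpha+1)$ was derived in [1, 2, 3] for models in which skills are learned separately. Ren et al. [7] and Ben Arous et al. [8] prove scaling laws for online SGD on Gaussian targets with power-law coefficients. Defilippis et al. [9] study regularized minimizers of diagonal and quadratic networks through a heuristic extension of state evolution. There, tuned weight decay attains the Bayes rate. Girardin et al. [10] study finite-width quadratic networks and find an overfitting regime analogous to our term $Nn/D$. Huang et al. [11] study how model size affects the learning of rare tasks. Nakhleh et al. [12] relate multi-output networks with many tasks to kernel methods.

Competition between memorizing and generalizing circuits has been proposed as an explanation of grokking and emergence [13, 14]. The strategy of proving poor generalization by exhibiting a cheap interpolant is due to earlier work. Ardeshir et al. [15] use it for a single parity, and Parkinson et al. [16] use it for a depth separation. The additional ingredients here are the sharp price of many gated skills at every depth, and interpolants that express some skills while memorizing the rest.

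Proposition 2 builds on Bubeck et al. [17], who obtain approximate memorization with nearly optimal width and norm. We need an exact version with prescribed zeros, and its last step is their ReLU form of Baum's construction [18]. The deep lower bound combines Nechiporuk's idea of considering subfunctions [19] with layerwise contraction [20]. Proposition 3 is a standard counting argument; see [21] for a similar bound for sigmoid circuits.

## References

[1] Y. Nam, N. Fonseca, S. H. Lee, C. Mingard, A. A. Louis. An exactly solvable model for emergence and scaling laws in the multitask sparse parity problem. NeurIPS, 2024.

[2] E. Michaud, Z. Liu, U. Girit, M. Tegmark. The quantization model of neural scaling. NeurIPS, 2023.

[3] M. Hutter. Learning curve theory. arXiv:2102.04074.

[4] J. Wei et al. Emergent abilities of large language models. arXiv:2206.07682.

[5] J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361.

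[6] J. Hoffmann et al. Training compute-optimal large language models. arXiv:2203.15556.

[7] Y. Ren, E. Nichani, D. Wu, J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. 2025.

[8] G. Ben Arous, M. Erdogdu, N. M. Vural, D. Wu. Learning quadratic neural networks in high dimensions: SGD dynamics and scaling laws. 2025.

[9] L. Defilippis et al. Scaling laws and spectra of shallow neural networks in the feature learning regime. arXiv:2509.24882.

[10] J. Girardin et al. How width and data shape generalization scaling laws in quadratic neural networks. arXiv:2606.28242.

[11] J. Huang et al. Why larger models learn more: effects of capacity, interference, and rare-task retention. arXiv:2605.29548.

[12] J. Nakhleh, J. Shenouda, R. Nowak. The effects of multi-task learning on ReLU neural network functions. arXiv:2410.21696.

[13] V. Varma et al. Explaining grokking through circuit efficiency. 2023.

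[14] Y. Huang et al. Unified view of grokking, double descent and emergent abilities: a perspective from circuits competition. 2024.

[15] N. Ardeshir, D. Hsu, C. Sanford. Intrinsic dimensionality and generalization properties of the R-norm inductive bias. COLT, 2023.

[16] S. Parkinson, G. Ongie, R. Willett, O. Shamir, N. Srebro. Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808.

[17] S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855.

[18] E. Baum. On the capabilities of multilayer perceptrons. J. Complexity, 1988.

[19] E. Nechiporuk. On a Boolean function. Dokl. Akad. Nauk SSSR, 1966.

[20] B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.

[21] J. Li, D. Reichman, R. Williams, T. Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910.

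[22] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. 1991.

[23] P. Erdős. On a lemma of Littlewood and Offord. Bull. AMS, 1945.

[24] S. Janson. *Gaussian Hilbert Spaces*. 1997.

[25] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.

[26] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.

[27] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.

[28] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. 2002.

[29] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. Constr. Approx., 2008.

## A Glossary

| Symbol | Meaning |
|---|---|
| $n$, $n_s$, $m$ | number of skill bits, number of skills, size of a support |
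| $D$, $\rho$ | number of examples, and $D/n$ |
| $L$, $N$ | depth and width |
| $\tau$, $\lambda$ | scale of the control bits, weight decay |
| $\Gamma(K)$ | price of $K$ skills |
| $K_D$, $K_\lambda$, $K_*$ | skills allowed by the data, by weight decay, and by both |
| $N_0$ | optimal two-layer width |
| $\mathcal L$, $\hat{\mathcal L}$, $\bar{\mathcal L}$ | test loss, training loss, clipped test loss |

## B Background

### B.1 Probabilistic inequalities

We use four classical facts. The $\epsilon_k$ denote independent uniform signs.

**(T1) Maximal inequalities.** If $1\ge\mu_1\ge\dots\ge\mu_q\ge0$, summation by parts gives $|\sum_k\mu_kc_k|\le\max_r|\sum_{k\le r}c_k|$. For orthonormal random variables $\xi_k$, the Rademacher–Menshov inequality gives
$$\mathbf E\max_{r\le q}\Big|\sum_{k\le r}c_k\xi_k\Big|\le C\log(2q)\|c\|_2 .$$
For independent signs, Doob's inequality improves the right side to $2\|c\|_2$.

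**(T2) Contraction** [22, Theorem 4.12]. For bounded $T\subset\mathbb R^q$,
$$\mathbf E\sup_{t\in T}\Big|\sum_k\epsilon_k\sigma(t_k)\Big|\le2\,\mathbf E\sup_{t\in T}\Big|\sum_k\epsilon_kt_k\Big| .$$

**(T3) Anticoncentration** [23]. If at least $r-1$ of the $c_i$ satisfy $|c_i|\ge a>0$, then $\sum_ic_i\epsilon_i$ lies in any given interval of length $4a$ with probability $O(r^{-1/2})$.

**(T4) Hypercontractivity** [24, Chapters 5–6]. A nonzero polynomial $Q$ of degree at most $\kappa$ in Gaussian variables satisfies $\|Q\|_4\le C_\kappa\|Q\|_2$ and $\Pr(|Q|>t\|Q\|_2)\le C_\kappa\exp(-c_\kappa t^{2/\kappa})$.

### B.2 Generalization bounds

**By norm.** Fix $B\ge1$. Carrying a constant through each layer turns a network of cost at most $B$ into a bias-free network whose Frobenius norms have product $O(B)$. Its inputs have norm $O(\sqrt n)$. These networks are therefore bounded by $O(B\sqrt n)$, and their worst-case Rademacher complexity is $\mathfrak R=O(B\sqrt{n/D})$ [25].

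For the square loss bounded by $b$, Theorem 1 of [26] gives, uniformly over the class and with probability $1-\delta$,
$$\mathcal L\le2\hat{\mathcal L}+C\big(\mathfrak R^2\log^3D+b\log(1/\delta)/D\big).$$
Here $b=O(B^2n)$. Hence, for polynomial $D$, with probability $1-o(1)$ all networks of cost at most $B$ satisfy
$$\mathcal L\lesssim\hat{\mathcal L}+B^2/\rho .\tag{5}$$

**By size.** If $n_s\le n$, clipped two-layer networks have $O(Nn)$ parameters and pseudodimension $d=O(Nn\log(Nn))$ [27]. For a $[-1,1]$-valued class of pseudodimension $d$, with probability $1-1/D$ every member has test loss at most eight times its training loss plus $O(d\log D/D)$ [28, Theorems 9.4 and 11.2]. Thus
$$\bar{\mathcal L}\lesssim\hat{\mathcal L}+N/\rho .\tag{6}$$
For $N>\rho$ this bound is trivial.

### B.3 Good training sets

Both theorems have $D\le n\cdot n_s^{\alpha+2}\le n^{1+m(\alpha+2)}$, and we assume this bound from now on. A training set is *good* if the following hold.

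* **(G1)** $|x^i\cdot x^j|\le\sqrt n\log n$ for $i\ne j$.
* **(G2)** Any $n/\log^2n+1$ or fewer of the $x^i$ have a Gram matrix with least eigenvalue at least $n/2$.
* **(G3)** For every $K\ge1$, at most $C(DK^{-\alpha}+\log n)$ examples have $k>K$.
* **(G4)** The linear forms $t_j$ of Appendix C.1 have absolute value at most $\log n$ on all training strings.

The forms in (G4) do not depend on the sample, have norm at most one, and are polynomially many. So (G1) and (G4) hold with probability $1-o(1)$ by Hoeffding's inequality and a union bound. The same is true of (G3) by a Chernoff bound. Finally, (G2) follows from the restricted isometry property of a random $n\times D$ sign matrix, which holds with high probability up to order $cn/\log D$ [29].

## C Derivation of the price of skills

### C.1 Constructions: proof of Proposition 1(a)

The *variation* of a two-layer expression $g=\sum_ja_j\sigma(v_j\cdot z+b_j)$ is $V=\sum_j|a_j|\,\|(v_j,b_j)\|$. We first relate variation to cost.

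Rescale each neuron so that both layers have squared norm $V$. To reach depth $L$, append layers that carry the pair $(\sigma(g),\sigma(-g))$. The layer norms then have product $O(V)$, and all biases are in the first layer. By homogeneity we can equalize the layer norms, which gives cost $O(V)$. For $L\ge3$, the function $\sigma(g)$ has cost $O(V)$ in the same way. Placing a bounded number of networks side by side realizes their sum, at a cost at most a constant times the sum of their costs.

Let $s_k=\sum_{i\in S_k}x_i$. Choose $\varphi(t)=\sum_{r=0}^mc_r\sigma(t-2r)$ with $\varphi(2j+2)=(-1)^{m-j}$ for $0\le j\le m$. This is a nonsingular triangular system for the $c_r$. Then
$$\varphi(s_k+m+2)=\chi_k(x),\qquad \varphi(t)=0\ \text{ for }t\le0 .$$

**Two layers.** Take
$$f_K(k,x)=\sum_{k'\le K}\varphi\big(s_{k'}-m+(2m+2)\mathbf 1[k=k']\big).$$
Terms with $k'\ne k$ vanish because $s_{k'}\le m$. There are at most $(m+1)K$ neurons, and the variation is $O(K)$.

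**Three or more layers.** We first select the relevant bits and then apply one shared copy of $\varphi$. Let $U=\bigcup_{k\le K}S_k$, and let $n'=O(\min(K,n))$ be the least power of two that is at least $|U|$. Label $|U|$ columns of an $n'\times n'$ Hadamard matrix $H$ by $U$, and put
$$t_j=\frac1{\sqrt{n'}}\sum_{i\in U}H_{ji}x_i,\qquad\text{so that}\qquad x_i=\frac1{\sqrt{n'}}\sum_jH_{ji}t_j\quad(i\in U).$$

Let $i_r(k)$ be the $r$th element of $S_k$. Set $\gamma_{rj}(k)=H_{j,i_r(k)}$ for $k\le K$, and $\gamma_{rj}(k)=0$ otherwise. This is a linear function of the control bits, with weight norm at most $\sqrt K/\tau$. For $\gamma\in\{0,\pm1\}$ and $|t|\le\Lambda=\log n$,
$$\gamma t=\sigma(t+\Lambda\gamma)-\sigma(t-\Lambda\gamma)-\sigma(\Lambda\gamma)+\sigma(-\Lambda\gamma).$$
By (G4), the function
$$G=\frac1{\sqrt{n'}}\sum_{r\le m}\sum_{j\le n'}\gamma_{rj}t_j+(m+2)\mathbf 1[k\le K]=(s_k+m+2)\,\mathbf 1[k\le K]$$
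agrees on the training set with a two-layer expression. That expression has $O(n')$ neurons and variation $\lesssim\sqrt{n'}(1+\sqrt K/\tau)\lesssim\Gamma(K)$. Applying $\varphi$ to it gives $f_K$. ∎

### C.2 A reference skill, and two layers with $\tau=1$

We turn to Proposition 1(b). It suffices to bound $P=\prod_l\|W_l\|_F\le\|\theta\|^L$ from below.

Let $u_k$ be the column of $W_1$ attached to control bit $k$. More than half of the $q$ learned skills have $\|u_k\|^2\le2\|W_1\|_F^2/q$. Fix one of them, $k_0$. The others form a set $A_0$ with $|A_0|\ge q/3$. For any function $g$, write
$$\Delta_kg(x)=g(k,x)-g(k_0,x).$$
Distinct parities are orthonormal, so
$$\mathbf E[\chi_k\,\Delta_kf]\ge1-2\sqrt{1/50}\ge\tfrac12\qquad(k\in A_0).\tag{7}$$

For the $j$th first-layer preactivation, $\Delta_k$ is the constant $d_{jk}=\tau(u_k-u_{k_0})_j$. For every $A\subseteq A_0$,
$$\sum_j\sum_{k\in A}d_{jk}^2\le8\tau^2\|W_1\|_F^2\,|A|/q .\tag{8}$$

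Now let $L=2$ and $\tau=1$, with output weights $a_j$. Let $t$ be the preactivation of neuron $j$ at $(k_0,x)$. The difference $\Delta_k$ of this neuron is
$$\sigma(t+d_{jk})-\sigma(t)=\mu_kd_{jk}.$$
Discard indices with $d_{jk}=0$. The slope $\mu_k$ lies in $[0,1]$, and by convexity it is nondecreasing in $d_{jk}$.

Order $A_0$ by decreasing $d_{jk}$, an order that does not depend on $x$. By (T1), the neuron contributes at most $C\log(2q)\,|a_j|\,(\sum_{k\in A_0}d_{jk}^2)^{1/2}$ to $\sum_{k\in A_0}\mathbf E[\chi_k\Delta_kf]$. Sum over $j$ and apply Cauchy–Schwarz, (7) and (8). This gives $q\le C\log(2q)P$, so $P\gtrsim q$. ∎

### C.3 Every depth $L\ge3$

Keep the notation of C.2. By balance, a greedy choice gives $A\subseteq A_0$ with pairwise disjoint supports and
$$|A|\ge\frac{q/3}{m(1+K/n)\log^2n}\gtrsim\frac qK\min(K,n).\tag{9}$$

We measure how much the dependence of a unit on the skill can vary with $x$. For $k\in A$, define
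$$\beta_k(g)=\max_x|\Delta_kg(x)|,\qquad \omega(g)=\mathbf E_\epsilon\max_x\Big|\sum_{k\in A}\epsilon_k\Delta_kg(x)\Big|,$$
and let $\nu(g)=\omega(g)+\|\beta(g)\|_2$. This is a seminorm that vanishes on constants. The parities indexed by $A$ are independent uniform signs, so (7) gives
$$\nu(f)\ge\omega(f)\ge|A|/2.\tag{10}$$

**Lemma 1.** *For every $g$, we have $\nu(\sigma\circ g)\le9\nu(g)$.*

*Proof.* Write $\beta_k=\beta_k(g)$, and let $\psi_k(t)$ be $t$ clipped to $[-\beta_k,\beta_k]$. With $t=g(k_0,x)$,
$$\Delta_k(\sigma\circ g)(x)=\sigma\big(\psi_k(t)+\Delta_kg(x)\big)-\sigma\big(\psi_k(t)\big).$$
Indeed, both sides equal $\Delta_kg(x)$ if $t\ge\beta_k$, both vanish if $t\le-\beta_k$, and otherwise $\psi_k(t)=t$.

Applying (T2) to the two terms gives
$$\omega(\sigma\circ g)\le2\omega(g)+4Z,\qquad Z=\mathbf E\sup_{t\in\mathbb R}\Big|\sum_k\epsilon_k\psi_k(t)\Big| .$$
For $\beta_k>0$ we have $\psi_k(t)=\operatorname{sign}(t)\,\beta_k\min(1,|t|/\beta_k)$. The last factor is nonincreasing when the indices are ordered by increasing $\beta_k$. Hence (T1) gives $Z\le2\|\beta\|_2$. Finally, $\beta_k(\sigma\circ g)\le\beta_k$. ∎

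Let $\nu_l$ be the Euclidean norm of the vector of values $\nu(g)$, as $g$ ranges over the preactivations of layer $l$. Lemma 1 and Cauchy–Schwarz give $\nu_{l+1}\le9\|W_{l+1}\|_F\,\nu_l$.

The $j$th first-layer preactivation has $\nu\le2(\sum_{k\in A}d_{jk}^2)^{1/2}$. By (8), it follows that $\nu(f)\le C\tau P\sqrt{|A|/q}$. Together with (10),
$$P\ge c\sqrt{q|A|}/\tau .\tag{11}$$

For a second bound, pick a bit of $S_k$ for each $k\in A$, and let $v_k$ be its column in $W_1$. Flipping this bit reverses $\chi_k$ and changes $f$ by at most $2\|v_k\|\prod_{l\ge2}\|W_l\|_F$. Therefore
$$\tfrac12\le\mathbf E[\chi_kf(k,\cdot)]\le\|v_k\|\prod_{l\ge2}\|W_l\|_F .$$
The chosen bits are distinct, so squaring and summing gives $P\ge\sqrt{|A|}/2$. Combining this with (9) and (11), and using $q\le K$, gives $P\gtrsim(q/K)\Gamma(K)$. ∎

### C.4 Two layers, disjoint supports and any $\tau$

Suppose the clipped output learns $q$ skills. For each of them choose distinct $i,i'\in S_k$. Let $Q_kg$ be the average of $x_ix_{i'}g(k,x)$ over the four values of $(x_i,x_{i'})$.

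Markov's inequality gives $\Pr(\chi_kf<1/2)\le0.08$. So with probability at least $1/2$ over the other bits, all four points satisfy $\chi_kf\ge1/2$, and then $|Q_kf|\ge1/2$. Hence $\mathbf E|Q_kf|\ge1/4$.

Consider one neuron $g$ with skill-bit weights $w$, and put $\bar w_k=\max(|w_i|,|w_{i'}|)$. Then $|Q_kg|\le\bar w_k$. Moreover, $Q_kg=0$ unless the rest of the preactivation lies in $(-2\bar w_k,2\bar w_k)$, since otherwise $g$ is affine on the four points.

If $\bar w_k>0$ is the $r$th largest of these $q$ numbers, disjointness provides $r-1$ other weights of magnitude at least $\bar w_k$. By (T3), $\mathbf E|Q_kg|\le C\bar w_k/\sqrt r$, whatever the bias and control weights are. Cauchy–Schwarz gives
$$\sum_k\mathbf E|Q_kg|\le C\|w\|\sqrt{\log n}.$$
Summing over neurons gives $q\le C\sqrt{\log n}\sum_j|a_j|\|w_j\|\lesssim P$. This completes the proof of Proposition 1. ∎

### C.5 Proof of Proposition 3

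Suppose $q\ge1$ skills are learned. The corresponding $q$ unclipped outputs depend on $x$ only through $t=(w_j\cdot x)_{j\le N}$. Each coordinate of $t$ has at most $q$ breakpoints. So $\mathbb R^N$ splits into at most $(q+1)^N$ boxes, on each of which all $q$ outputs are affine.

On one box, the indicators that the outputs are positive form at most $\sum_{i\le N}\binom qi\le(q+1)^N$ patterns. There are thus at most $(q+1)^{2N}$ predicted sign vectors.

The vector of true labels is uniform on $\{\pm1\}^q$, and each sign is predicted wrongly with probability at most $0.02$. By Markov's inequality, at least half of $\{\pm1\}^q$ lies within Hamming distance $0.04q$ of a predicted vector. A ball of that radius has at most $2^{q/4}$ points. Hence $(q+1)^{2N}2^{q/4}\ge2^{q-1}$. Since $q\le n$, this gives $q=O(N\log n)$. ∎

## D Derivation of the price of memorization

We prove Proposition 2 in three steps. Extend $y$ by zero outside $I$.

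### D.1 Uniform approximation

**Lemma 2.** *For $1/D\le\varepsilon\le1$, some combination of $\lesssim M/(n\varepsilon^2)$ tame neurons, with mass $\lesssim\sqrt{M/n}$, is within $\varepsilon$ of $y_j$ at every training string $x^j$.*

*Proof.* Fix a constant integer $\kappa\ge1$ with $(\log n/\sqrt n)^\kappa\le D^{-3}$. By (G1), the polynomial
$$F(x)=\sum_{i\in I}y_i\,(x\cdot x^i/n)^{\kappa+1}$$
satisfies $|F(x^j)-y_j|\le D^{-2}$ for all $j$.

Let $g_1,\dots,g_\kappa$ be independent Gaussian vectors with covariance $\mathrm{Id}/n$, and set
$$\xi(x)=\prod_{a\le\kappa}(g_a\cdot x),\qquad v=\frac1{\sqrt{nM}}\sum_{i\in I}y_i\,\xi(x^i)\,x^i .$$
Since $\mathbf E\,\xi(x)\xi(x')=(x\cdot x'/n)^\kappa$,
$$F(x)=\sqrt{M/n}\ \mathbf E\big[\xi(x)\,(v\cdot x)\big].\tag{12}$$

By (G1), the covariance matrix of the $\xi(x^i)$ has operator norm at most $2$. Each coordinate of $v$ therefore has second moment at most $2/n$, and
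$$\mathbf E(v\cdot x^j)^2\le\frac2{nM}\sum_{i\in I}(x^i\cdot x^j)^2\le2+2\log^2n .$$
By (T4) and a union bound, outside an event of probability smaller than every power of $1/n$, the vectors $v,g_1,\dots,g_\kappa$ have norm $\lesssim1$ and inner products $\lesssim1$ in absolute value with every $x^j$. By Hölder's inequality and (T4), deleting that event from the expectation in (12) changes each $F(x^j)$ by at most $D^{-2}$.

On the remaining event, apply the polarization identity
$$\prod_{a=0}^{\kappa}t_a=\frac1{(\kappa+1)!}\,\mathbf E_\epsilon\Big[\prod_a\epsilon_a\,\Big(\sum_a\epsilon_at_a\Big)^{\kappa+1}\Big]$$
to $\xi(x)(v\cdot x)$. The result is a combination, with mass at most one, of powers $(w\cdot x)^{\kappa+1}$. Here $\|w\|$ and all $|w\cdot x^j|$ are at most some $\Lambda\lesssim1$. For $|t|\le\Lambda$,
$$t^{\kappa+1}=\kappa(\kappa+1)\int_0^\Lambda b^{\kappa-1}\big[\sigma(t-b)+(-1)^{\kappa+1}\sigma(-t-b)\big]\,db .$$
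Each neuron in this integral is $\Lambda$ times a tame neuron.

Thus $y$ is within $2D^{-2}$, on the whole sample, of a signed integral of tame neurons with total mass $\mu\lesssim\sqrt{M/n}$. Tame neurons are bounded by $2$ on the sample. Draw $\lceil C\mu^2\varepsilon^{-2}\log D\rceil$ of them independently from the normalized absolute measure, and take $\mu$ times their signed average. By Hoeffding's inequality and a union bound, with positive probability the added error is at most $\varepsilon/2$ at all $D$ points. ∎

### D.2 Reducing the residual

Apply Lemma 2 with $\varepsilon=\sqrt{M/M'}$. This uses $\lesssim M'/n$ neurons and mass $\lesssim\sqrt{M/n}$.

Next apply it repeatedly, with the set $I'$ and $\varepsilon=1/2$, to the rescaled residual on $I'$. Round $r=0,1,\dots$ uses $\lesssim M'/n$ neurons and mass
$$\lesssim2^{-r}\sqrt{M/M'}\,\sqrt{M'/n}=2^{-r}\sqrt{M/n}.$$
After $O(\log n)$ rounds, the residual $\eta$ satisfies $|\eta_i|\le D^{-4}$ on $I'$.

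### D.3 Exact interpolation

Split $I'$ into $\lesssim M'/n$ groups of size at most $n/\log^2n$, and fix one group $\mathcal G$.

Project a Gaussian vector of covariance $\mathrm{Id}/n$ onto the orthogonal complement of the strings in $\mathcal G$, and call the result $w$. For $j\notin\mathcal G$, (G2) shows that $w\cdot x^j$ has variance in $[1/2,1]$. So with positive probability,
$$\|w\|\le2\qquad\text{and}\qquad D^{-2}\le|w\cdot x^j|\le\log n\quad\text{for all }j\notin\mathcal G .$$
Fix such a $w$. Again by (G2), some $v$ with $\|v\|\le D^{-4}$ satisfies $v\cdot x^i=\eta_i$ on $\mathcal G$.

Put $t=w\cdot x/D$ and $\delta=D^{-3}/2$. On the sample we have $|v\cdot x|\le\delta$. Also $t=0$ on $\mathcal G$, and $|t|\ge2\delta$ off $\mathcal G$. Therefore
$$\sigma(t+\delta+v\cdot x)-\sigma(t+\delta)-\sigma(t-\delta+v\cdot x)+\sigma(t-\delta)$$
equals $\eta_i$ on $\mathcal G$ and vanishes at all other training strings.

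Each of these four neurons is $O(\log n/D)$ times a tame neuron. Summing over the groups removes the residual with $\lesssim M'/n$ neurons and mass $\lesssim1$. ∎

## E Rigorous derivation of the scaling laws

We work with a good training set and use two comparisons. First, if the architecture contains an interpolant $\theta^\circ$, then every trained network satisfies
$$\|\theta\|^2\le2\|\theta^\circ\|^2,\qquad\hat{\mathcal L}(\theta)\le2\lambda\|\theta^\circ\|^2 .\tag{13}$$
Second, suppose that $\lambda>0$, $1\le K\le\min(K_\lambda,n_s)$, $K^\alpha\le D$, and the architecture contains $f_K$. Then (G3) and Proposition 1(a) give
$$J(\theta)\le2J(f_K)\lesssim K^{-\alpha}+\lambda\Gamma(K)^{2/L}\le2K^{-\alpha}.\tag{14}$$

### E.1 Proof of Theorem 1 and Corollary 1

**An interpolant.** Apply Proposition 2 with $I'=[D]$, with $I$ the set of examples that have $k>K_D$, and with $y$ their labels. By (G3),
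$$M/n\lesssim1+\rho K_D^{-\alpha}\le2\Gamma(K_D)^2 .$$
So $f_{K_D}+h$ interpolates the data at cost $\lesssim\Gamma(K_D)$. The width of $f_{K_D}$ is $O(\Gamma(K_D)^2)=O(\rho)$, and that of $h$ is $\lesssim\rho$. The interpolant therefore fits in the architecture when $C$ is large enough.

**Cost and training loss.** We claim that every trained network has
$$\|\theta\|^L\lesssim\Gamma(K_*),\qquad\hat{\mathcal L}\lesssim K_*^{-\alpha}.\tag{15}$$
If $K_\lambda\ge K_D$, this follows from (13), because $\lambda\Gamma(K_D)^{2/L}\le K_D^{-\alpha}$. If $K_\lambda<K_D$, use (14) with $K=K_\lambda$. It bounds $\hat{\mathcal L}$ directly and gives $\|\theta\|^2\lesssim K_\lambda^{-\alpha}/\lambda=\Gamma(K_\lambda)^{2/L}$.

**Upper bound.** By (15), a single deterministic $B\approx\Gamma(K_D)$ bounds the cost for all $\lambda$. One application of (5) gives
$$\mathcal L\lesssim K_*^{-\alpha}+\Gamma(K_D)^2/\rho=K_*^{-\alpha}+K_D^{-\alpha}\le2K_*^{-\alpha}.$$

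**Emergence.** Suppose that $q$ of the first $K$ skills are learned. If $q\ge2$, Proposition 1(b) and (15) give $q/K\lesssim\Gamma(K_*)/\Gamma(K)$. If $q\le1$, the same bound follows from $\Gamma(K)\le K$.

Each of the other $K-q$ skills contributes at least $p_K/100$ to the loss. Since $p_K\ge K^{-\alpha-1}/\zeta(\alpha+1)$,
$$\mathcal L\ge c\,(1-q/K)\,K^{-\alpha}.\tag{16}$$
Combined with the upper bound, this proves Corollary 1.

**Lower bound.** For $K\ge K_*$ we have $\Gamma(K_*)/\Gamma(K)\le\sqrt{K_*/K}$. So for $K=\lceil K_*\log^{C'}n\rceil$, with $C'$ a large enough constant, we get $q\le K/2$. Taking $C>C'$ ensures $K\le n_s$. Then (16) gives $\mathcal L\gtrsim K_*^{-\alpha}$. ∎

### E.2 Proof of Theorem 2

Here $K_D=\rho^{1/(\alpha+2)}$ and $K_\lambda=\lambda^{-1/(\alpha+1)}$, and $K_D\le N_0\le K_D^2$. Put
$$\mathcal E_0=N^{-\alpha}+\min(N/\rho,\,K_D^{-\alpha}),\qquad\mathcal E=\mathcal E_0+K_\lambda^{-\alpha},$$
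so that $\mathcal E$ is the right side of (3). Considering $N\le N_0$ and $N>N_0$ separately shows that $\mathcal E_0\ge N_0^{-\alpha}$.

**Narrow interpolants in case (i).** Let $K_D\le K\le N_0$. Apply Proposition 2 with $I=I'$ the set of examples that have $k>K$. Subtract $2\cdot\mathbf 1[k\le K]$ from the preactivation of each tame neuron. This switches the neuron off on all training examples with $k\le K$. The added control weights have norm at most $2\sqrt K/\tau\le2$.

Adding $f_K$ gives an interpolant with
$$\text{cost}\ \lesssim K+\sqrt{\rho K^{-\alpha}}\le2K,\qquad\text{width}\ \le\ell\rho K^{-\alpha},\tag{17}$$
where $\ell$ is a fixed power of $\log n$. For the width we used $K\le\rho K^{-\alpha}$.

**Upper bound.** We may assume $N\ge m+1$, since $\bar{\mathcal L}\le2$. Equation (14) with $K=\min(N/(m+1),K_\lambda,N_0)$ gives $\hat{\mathcal L}\lesssim\mathcal E$.

If $N\le\ell K_D^2$, then $N/\rho\lesssim K_D^{-\alpha}$, and (6) gives $\bar{\mathcal L}\lesssim\mathcal E$.

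If $N>\ell K_D^2$, the architecture contains an interpolant of cost $\lesssim K_D$. In case (i) it is given by (17) with $K=K_D$, and in case (ii) by Appendix E.1. Then (13) and (5) give $\bar{\mathcal L}\lesssim\mathcal E+K_D^{-\alpha}\lesssim\mathcal E$.

**Lower bound.** The argument for (16) applies to the clipped output. If that output learns $\lesssim K$ skills in total, for some $1\le K\le\ell N_0$, then $\bar{\mathcal L}\gtrsim K^{-\alpha}$. The assumption on $N_0$ ensures that enough skills exist for this step. We first show that $\bar{\mathcal L}\gtrsim\mathcal E_0$.

* If $N\le\ell N_0$, Proposition 3 gives $\bar{\mathcal L}\gtrsim N^{-\alpha}\gtrsim\mathcal E_0$.
* If $N>\ell N_0$, take $K=\max\{K_D,(\ell\rho/N)^{1/\alpha}\}$ in case (i) and $K=K_D$ in case (ii). In both cases $K\le N_0$, and the architecture contains an interpolant of cost $\lesssim K$. By (13) and Proposition 1(b), the number of learned skills is $\lesssim K$. Hence $\bar{\mathcal L}\gtrsim K^{-\alpha}\gtrsim\mathcal E_0$.

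It remains to account for $K_\lambda^{-\alpha}$. If $K_\lambda>\min(N/(m+1),N_0)$, this term is $O(\mathcal E_0)$. Otherwise (14) with $K=K_\lambda$ gives $\|\theta\|^2\lesssim K_\lambda$. By Proposition 1(b), the number of learned skills is then $\lesssim K_\lambda$, so $\bar{\mathcal L}\gtrsim K_\lambda^{-\alpha}$. In all cases $\bar{\mathcal L}\gtrsim\mathcal E$. ∎
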